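# Causal Attention Cannot Emulate Repeated Squaring: Polynomial Depth Lower Bounds for Forecasting and Newton's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

With full attention, a looped transformer can square a matrix once per loop. This lets the AlgoFormer of Gao et al. (2025) run $T$ steps of Newton's method in $T$ loops, and its authors left open whether a decoder can do the same. We prove that the causal mask costs an exponential factor in depth.

Our first result concerns forecasting a $d$-dimensional linear system, given in context, $n\le\sqrt d$ steps ahead. An encoder needs $O(\log n)$ layers. A decoder with a bounded number of heads per layer, head dimension $O(d)$ and $O(\log d)$ bits of precision needs $\Omega(n/\log d)$ layers, even to improve on the zero predictor by one percent. This holds for softmax attention with arbitrary feed-forward networks, and it gives an unconditional polynomial depth lower bound.

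We then answer the question about Newton's method. Decoders with such heads need $\Omega(\min\{2^T,\sqrt d\})$ layers to emulate $T$ steps, even in real arithmetic with unbounded weights. The term $2^T$ is tight. In our model, the exponent of $d$ is optimal if the matrix multiplication exponent is two.

## 1 Introduction

Transformers trained on regression prompts behave much like classical estimators (Garg et al., 2022). A common explanation is that their layers execute an iterative algorithm, such as gradient descent (von Oswald et al., 2023). Fu et al. (2024) found that the layers of a GPT-2 model track the exponentially faster Newton iteration. Transformers that implement this iteration were constructed by Giannou et al. (2023), Fu et al. (2024) and Gao et al. (2025). The constructions use full attention, whereas the trained models are decoders. Gao et al. carried gradient descent over to decoders and left Newton's method open (their Section 4.2).

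Existing lower bounds do not decide the question.

- Ding et al. (2024) compare causal and prefix attention for a particular linear-attention construction.
- Gatmiry et al. (2024) prove a depth bound polynomial in the condition number under a restriction on the weights, and a logarithmic bound without it.
- Yu et al. (2025) and Rajaraman et al. (2026) bound the number of heads in a single layer.
- Xie et al. (2026) bound the number of loops when keys and values are frozen at the input.
- Kozachinskiy et al. (2026) treat constant-depth causal linear attention in real arithmetic. They list the multi-layer softmax case as open.

The closest work is that of Chen, Peng and Wu (2024). They give a function composition task that is hard for small $L$-layer decoders and easy for encoders with $O(\log L)$ layers. Their bound covers $L\le\tilde O(\log\log N)$ for prompts of length $N$.

In this paper, we reach depths of order $\sqrt N$, up to a logarithm, for prompts of $N=\Theta(d)$ vectors in $\mathbb R^d$. This is the usual regime of in-context regression. It differs from that of Chen et al., whose models are much narrower than the prompt is long. Here a single head can carry an entire token, so the usual count of communication across a cut gives nothing. To our knowledge, no polynomial depth lower bound was known for softmax decoders in this regime.

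## 2 Motivation and Model

### 2.1 Preliminaries

A prompt is a sequence of tokens $x_1,y_1,\dots,x_N,y_N,x_{\rm test}$. A **decoder with $H$ heads of dimension $D$** executes heads $1,\dots,H$ in order, where $H\ge1$. Each head acts at position $i$ as follows.

1. The token computes a query $q_i$, a key $k_i$ and a value $v_i$ in $\mathbb R^D$. These are functions of its input and of all its earlier results.
2. Weights $(w_j)_{j\le i}$ are computed as a function of the scores $(q_i^\top k_j)_{j\le i}$.
3. The token receives the result $\sum_{j\le i}w_jv_j$.

The output is a function of the last token's input and results. All these functions are arbitrary Borel maps, which may depend on the head and the position. An **encoder** is defined in the same way, with $j$ ranging over all positions.

The model includes softmax, linear, ReLU and hard attention, as well as positional embeddings and normalization. The residual stream and the feed-forward networks may have any size. A masked AlgoFormer that executes $L$ layers of $h$ heads, counting every loop, has $H=Lh$.

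We consider two kinds of arithmetic.

**Finite precision.** In a *$p$-bit* model, the entries of queries, keys, values and weights are integers of absolute value at most $2^p$, each kind measured in a fixed unit. Inner products and weighted sums are accumulated exactly. Nothing else is restricted.

**Real arithmetic.** A *tame architecture* has finitely many real parameters. Its maps, as functions of their arguments and the parameters, are definable in one o-minimal expansion of the real field. By Wilkie (1996), this covers everything built from arithmetic, comparisons, roots and exponentials. In particular, it covers the softmax and ReLU layers of Gao et al.

### 2.2 Why the Mask Obstructs Squaring

An encoder stores a matrix in $d$ tokens, one column each, and revises every column in each loop. A decoder cannot revise its early tokens in the light of later ones. Whatever the last $r$ samples contribute must be read from their own tokens.

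One head combines $O(r)$ values from those tokens, which amounts to a correction of rank $O(r)$. Yet changing $r$ columns of $A$ can change $A^n$ by a matrix of rank $rn$. This suggests that about $n$ heads are needed.

The difficulty is that a result contains $D$ numbers, from which a feed-forward network might decode the whole change. We therefore take $r\approx\sqrt D$ and plant about $n$ independent $r\times r$ blocks, each as large as one result. They occupy about $nr$ dimensions, which explains the term $d/\sqrt D$ in our bounds.

The division into an old part, a recent part and a query follows the chronogram method of Fredman and Saks (1989). Counting the two directions of communication separately follows Miltersen et al. (1998).

## 3 Limits on Expressive Power

Throughout, $c$ and $C$ denote positive absolute constants, $\log$ is to base two, and matrix norms are operator norms.

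### 3.1 Multi-Step Forecasting

The prompt consists of the noiseless transitions $(x_i,y_i)=(e_i,Ae_i)$, $1\le i\le d$, and a unit vector $x_{\rm test}$. The dynamics are stable, in the sense that $\|A^t\|\le2$ for all $t\ge0$. The target is the state $A^nx_{\rm test}$.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all $d,D,n$ there is a distribution on forecasting prompts, with $\|A^nx_{\rm test}\|=1$, such that every $p$-bit decoder whose output satisfies*
$$\mathbb E\,\|\hat y-A^nx_{\rm test}\|^2\le1-\eta$$
*has*
$$H\ \ge\ c_\eta\,\frac{\min\{n,\ d/\sqrt D\}}{p+\log D}.$$

**Remarks.** Appendix A.2 contains the proof. The zero predictor has error $1$, so a smaller decoder recovers almost nothing.

Take $h=O(1)$, $D=O(d)$, $p=O(\log d)$ and $n\approx\sqrt d$. A decoder then needs $\Omega(\sqrt d/\log d)$ layers, while an encoder needs $O(\log d)$ by Proposition 4.1.

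For standard multi-head attention with $hD=O(d)$ and horizon $n=d$, the bound is $L=\Omega(\sqrt{d/h}/\log d)$. It remains polynomial with as many as $d^{0.99}$ heads per layer.

### 3.2 Newton's Method in Real Arithmetic

Let $X\in\mathbb R^{N\times d}$ have rows $x_i^\top$, let $y\in\mathbb R^N$ hold the labels, and put $S=X^\top X$. The iteration considered by Gao et al. is
$$M_0=\alpha S,\qquad M_{k+1}=2M_k-M_kSM_k,\qquad Y_T=x_{\rm test}^\top M_TX^\top y.$$
The step size $\alpha>0$ is a fixed constant, and we rescale the inputs so that $\alpha=1$. Each step squares the residual $I-SM_k$. Hence
$$M_T=f(S),\qquad f(s)=\frac{1-(1-s^2)^n}{s},\qquad n=2^T.\tag{1}$$
Gao et al. regard an algorithm as implemented when a network of fixed size attains arbitrarily small error. We use the same notion.

**Theorem 3.2.** *Let $N\ge d$, and let $\Omega$ be any nonempty open set of prompts. Suppose that a tame decoder architecture has, for every $\varepsilon>0$, parameters for which $|\hat y-Y_T|\le\varepsilon$ on $\Omega$. Then*
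$$H\ \ge\ c\,\min\{2^T,\ d/\sqrt D\}.$$

**Remarks.** Appendix A.3 contains the proof. The theorem answers the question of Gao et al. in the negative. A masked AlgoFormer of width $O(d)$, whose modules have boundedly many layers and heads, needs $\Omega(2^T)$ loops whenever $2^T\le\sqrt d$. To run $T=\lceil\log d\rceil$ steps in $O(T)$ loops, it needs width $\Omega(d^2/\log^2d)$. That is nearly enough to store all of $S$ in one token.

The proof measures information by ranks of derivatives, an idea due to Abelson (1980). It also uses Loewner matrices, whose connection with rational degree is classical (Antoulas and Anderson, 1986).

### 3.3 Newton's Method at Finite Precision

The next result has an explicit error tolerance and needs no tameness.

**Theorem 3.3.** *Let $N\ge d$, $0<\varepsilon\le(2^Td)^{-C}$ and $B\ge1$. Consider a $p$-bit decoder with $p+\log D\le B\log(1/\varepsilon)$. If $|\hat y-Y_T|\le\varepsilon$ whenever $\|S\|,\|y\|,\|x_{\rm test}\|\le1$, then*
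$$H\ \ge\ \frac cB\,\min\{2^T,\ \log(1/\varepsilon),\ d/\sqrt D\}.$$

**Remarks.** Appendix A.4 contains the proof. Until one of the other two terms takes over, the number of heads must grow linearly with the number of correct digits. For an encoder, $O(T)$ heads suffice at every accuracy.

## 4 Extensions and Further Analysis

### 4.1 Matching Constructions

The following constructions are standard. Together with Section 3, they show that the best a decoder can do is essentially to apply the matrix one step at a time.

**Proposition 4.1.** *With $D=d\le N$, both $Y_T$ and the forecast at horizon $2^T$ are computed exactly by an encoder with $O(T)$ heads and by a decoder with $O(2^T)$ heads. For the bounded prompts of Sections 3.1 and 3.3, error $\varepsilon$ is attained with $p=O(T+\log(N/\varepsilon))$ bits.*

**Remarks.** See Appendix A.5. The matrix products use linear heads, which Gao et al. emulate with pairs of softmax heads. For $2^T\le\sqrt d$, Theorem 3.2 is therefore tight up to a constant. Theorem 3.1 is tight up to a factor $\log d$.

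### 4.2 The Dependence on the Dimension

At $D=d$ our bounds stop growing at $\sqrt d$. A saturation of this kind really occurs. Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$.

**Theorem 4.2.** *Fix $\delta>0$. For all large $d$, all $N\ge2d$ and all $T$, a tame decoder with $D=d$ and $H=O(d^{\,\omega/(\omega+2)+\delta})$ computes $Y_T$ exactly on a dense open set of prompts.*

**Remarks.** Appendix A.6 contains the proof, which uses the unrestricted token-wise computation allowed by our model. Since $\omega<2.38$ (Coppersmith and Winograd, 1990), the saturation exponent lies between $0.5$ and $0.544$. Raising the exponent in Theorem 3.2 at $D=d$ would prove $\omega>2$.

### 4.3 Padding and Chain-of-Thought

Suppose that $e$ further tokens follow $x_{\rm test}$. Each may be blank, or may be generated from the state of its predecessor, by a definable map in the tame case. Lemma A.1 allows such tokens, so all three lower bounds hold with $(e+1)H$ in place of $H$. In the regime following Theorem 3.1, a decoder of polylogarithmic depth therefore needs $d^{1/2-o(1)}$ extra tokens.

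## 5 Conclusion and Discussion

Repeated squaring is the source of the speed of looped encoders on these two tasks, and narrow decoders cannot reproduce it. For forecasting, no other algorithm avoids the cost. Three limits of the results should be kept in mind.

First, Theorems 3.2 and 3.3 concern Newton's iterates. They do not rule out a different causal algorithm that converges quickly to the least-squares solution.

Second, the bounds are asymptotic and say nothing once $H\sqrt D$ is comparable to $d$. This includes the experiments of Fu et al. and Gao et al., where $d=20$. Our results suggest repeating those experiments with $d$ comparable to the model width.

Third, Theorem 4.2 uses exact arithmetic. The true saturation point at logarithmic precision remains open.

## A Technical Proofs

**Notation.** Let $r$ be the least even integer with $r\ge\max\{10,\sqrt D\}$, so that $D\le r^2\le100D$. Put $\nu=2r$. For a $p$-bit decoder put $P=2\max\{D,\nu\}4^p+1$. Then $\ln P=O(p+\log D)$.

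### A.1 A Normal Form

Split the prompt into three consecutive parts: a fixed *front*, a *memory* of $\nu$ tokens with content $z$, and a *tail* of $s$ tokens with content $\xi$. Put $m=sH$.

**Lemma A.1.** *There are matrices $K_\ell(z),V_\ell(z)\in\mathbb R^{\nu\times D}$, and maps $q_\ell,w_\ell,G$ independent of $z$, such that the output is $G(\xi,\sigma,\rho)$, where for $\ell=1,\dots,m$*
$$\sigma_\ell=K_\ell(z)\,q_\ell(\xi,\sigma_{<\ell},\rho_{<\ell}),\qquad \rho_\ell=V_\ell(z)^\top w_\ell(\xi,\sigma_{\le\ell},\rho_{<\ell}).\tag{2}$$
*In a $p$-bit decoder, every entry of $\sigma$, $w$ and $\rho$ is an integer of absolute value less than $P/2$.*

*Proof.* List the $m$ pairs (tail token, head) by position and then by head. The rows of $K_\ell$ and $V_\ell$ are the memory's keys and values in the head of the $\ell$-th pair. Because of the mask, they do not depend on $\xi$, and the front's keys and values are constants.

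Suppose that the results of all earlier pairs are functions of $(\xi,\sigma_{<\ell},\rho_{<\ell})$. Then so are the current query and the keys and values of the visible tail tokens, including generated ones. The vector $\sigma_\ell$ completes the list of scores, and hence determines all the weights. Let $w_\ell$ be the weights on the memory. Then $\rho_\ell$ is the only missing part of the result. The size bounds follow from the definition of $P$. ∎

We abbreviate (2) as $\sigma=Kq$ and $\rho=V^\top w$, with block-diagonal $K,V\in\mathbb R^{m\nu\times mD}$.

### A.2 Proof for Theorem 3.1

Put $\kappa=\min\{n,\lfloor d/(2r)\rfloor\}$ and $J=\lfloor\kappa/2\rfloor$. We show that $J\le C_\eta H\ln P$. If $J=0$, the theorem is trivial because $H\ge1$.

**The distribution.** Let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\mathbb R^\kappa$. Let $\Pi_0$ be the same shift except that $\Pi_0e_\kappa=0$. The matrix $\Pi+\Pi^\top$ has at least $J$ distinct eigenspaces. Choose orthogonal projections $P_1,\dots,P_J$ onto distinct ones, and a unit vector $\phi_j$ in the range of each $P_j$.

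Draw $Z_1,\dots,Z_J$ independently from Haar measure on $O(r)$. The matrix $F=\sum_jP_j\otimes Z_j$ has norm one and commutes with $\Pi\otimes I$. On two copies of $\mathbb R^\kappa\otimes\mathbb R^r$, define
$$A=\begin{pmatrix}\Pi_0\otimes I&0\\ F(e_\kappa e_\kappa^\top\otimes I)&\Pi\otimes I\end{pmatrix},$$
and extend it by zero to $\mathbb R^d$. The lower left block of $A^t$ is
$$(\Pi^{t-1}\otimes I)\,F\sum_{0\le i<\min\{t,\kappa\}}e_{\kappa-i}e_{\kappa-i}^\top\otimes I.$$
The diagonal blocks have norm at most one, so $\|A^t\|\le2$.

Draw $\xi=(\xi_1,\dots,\xi_J)$ uniformly from the unit sphere of $\mathbb R^{Jr}$. Place $x_{\rm test}=\sum_j\phi_j\otimes\xi_j$ in the first copy. Since $n\ge\kappa$, the target lies in the second copy and equals
$$A^nx_{\rm test}=\sum_j\Pi^{n-1}\phi_j\otimes Z_j\xi_j.$$
This is the image of $Z\xi$ under a fixed isometry, where $Z=\operatorname{diag}(Z_1,\dots,Z_J)$.

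Only $r$ columns of $A$ depend on $Z$. Order the coordinates so that these come last. Lemma A.1 then applies with the last $r$ samples as memory and with $m=H$.

**Fixing a transcript.** Apply the adjoint of the isometry to the output, and project onto the unit ball. Neither step increases the error. We may thus assume that $\|G\|\le1$ and $\mathbb E\|G-Z\xi\|^2\le1-\eta$, which gives $\mathbb E\langle G,Z\xi\rangle\ge\eta/2$.

Put $\gamma=\eta/4$. The event $\langle G,Z\xi\rangle\ge\gamma$ has probability at least $\gamma$. So for a set of $Z$ of measure at least $\gamma/2$, its probability over $\xi$ is at least $\gamma/2$.

Let $b=H\ln P\ge1$. We count the transcripts $(\sigma,\rho)$ in two ways.

- For fixed $Z$, the transcript is determined by $(\sigma,w)$. It takes at most $P^{2H\nu}=e^{4br}$ values.
- Over all $Z$, it takes at most $P^{H(\nu+D)}\le e^{2br^2}$ values.

Two applications of the pigeonhole principle give a single function $g=G(\cdot,\sigma,\rho)$ and a set $\mathcal Z$ such that
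$$\Pr(\mathcal Z)\ge\tfrac\gamma2e^{-2br^2},\qquad \Pr_\xi\big[\langle g(\xi),Z\xi\rangle\ge\gamma\big]\ge\tfrac\gamma2e^{-4br}\quad\text{for all }Z\in\mathcal Z.$$

Let $t=\lceil8/\gamma^2\rceil$. Draw $Z^1,\dots,Z^t$ independently from the law of $Z$ conditioned on $\mathcal Z$, and let $W$ be their average. If $\langle g(\xi),Z^i\xi\rangle\ge\gamma$ for every $i$, then $\|W\xi\|\ge\gamma$. Jensen's inequality over $\xi$ therefore gives
$$\Pr[\|W\xi\|\ge\gamma]\ge(\gamma/2)^te^{-4brt}.\tag{3}$$

**An upper bound on the same probability.** For a Haar orthogonal matrix $O$, the moment $\mathbb E(\operatorname{tr}O)^k$ is the dimension of the space of $O(r)$-invariants in $(\mathbb R^r)^{\otimes k}$. This space is spanned by the pairings of the $k$ factors (Weyl, 1939). The moments are thus nonnegative and at most those of a standard Gaussian, so $\mathbb Ee^{u\operatorname{tr}O}\le e^{u^2/2}$ for $u\ge0$.

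For fixed $Z'$ and unconditioned $Z$, the quantity $\operatorname{tr}(Z'^\top Z)$ is a sum of $J$ independent such traces. Hence
$$\Pr[\operatorname{tr}(Z'^\top Z)\ge\gamma^2Jr/8]\le e^{-\gamma^4Jr^2/128}.$$
Conditioning on $Z\in\mathcal Z$ multiplies this bound by at most $1/\Pr(\mathcal Z)$.

If every pair $Z^i,Z^j$ with $i\ne j$ stays below this threshold, then
$$\mathbb E_\xi\|W\xi\|^2=\frac{\operatorname{tr}(W^\top W)}{Jr}\le\frac1t+\frac{\gamma^2}8\le\frac{\gamma^2}4.$$
A 1-Lipschitz function on the unit sphere of $\mathbb R^k$ exceeds its mean by $u$ with probability at most $2e^{-cku^2}$ (Vershynin, 2018, Theorem 5.1.4). Applying this to $\xi\mapsto\|W\xi\|$ yields
$$\Pr[\|W\xi\|\ge\gamma]\le\frac{2t^2}{\gamma}e^{2br^2-\gamma^4Jr^2/128}+2e^{-c\gamma^2Jr/4}.\tag{4}$$

One of the two terms in (4) is at least half the right side of (3). Take logarithms, and divide by $r^2$ in the first case and by $r$ in the second. Either way $J\le C_\eta b$. ∎

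### A.3 Proof for Theorem 3.2

Let $f$ and $n=2^T$ be as in (1). Write $f[a,b]=(f(a)-f(b))/(a-b)$, with $f[a,a]=f'(a)$. The present proof needs only the invertibility in the next lemma. The norm bound is used in Appendix A.4.

**Lemma A.2.** *Let $1\le J\le n/100$ and $\lambda=\sqrt{J/n}$. There are $a_i,b_j\in[\lambda,2\lambda]$ such that $\Lambda=(f[a_i,b_j])_{i,j\le J}$ is invertible and $\|\Lambda^{-1}\|\le C^J$.*

*Proof.* Put $g(z)=(1-\lambda^2z^2)^n$ and $F(z)=\lambda f(\lambda z)=(1-g(z))/z$. Since $F[z,z']=\lambda^2f[\lambda z,\lambda z']$, it suffices to treat $F$ with nodes in $I=[1,2]$.

Take $b_j=1+j/J$. For $\|x\|_\infty=1$, let $\varphi(z)=\sum_jx_jF[z,b_j]$ and $\delta=\max_I|\varphi|$. We first show that $\delta\ge C^{-J}$.

Let $\pi(z)=\prod_j(z-b_j)$, $q(z)=\sum_jx_j\pi(z)/(z-b_j)$ and $\mu=\max_I|q|$. We have
$$|q(b_j)|=|x_j|\frac{(j-1)!\,(J-j)!}{J^{J-1}}\ge|x_j|(2e)^{-J},$$
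so $\mu\ge(2e)^{-J}$. We may assume $2\delta<\mu$. Clearing denominators gives
$$E(z):=z\pi(z)\varphi(z)=u(z)-g(z)q(z),$$
where $u$ is a polynomial of degree at most $J$. On $I$ we have $|E|\le2\delta$ and $0\le g\le1$, and hence $|u|\le2\mu$.

We use Bernstein's growth inequality. A polynomial of degree at most $J$ that is bounded by $1$ on a segment of length $l$ is bounded by $(1+4R/l)^J$ within distance $R$ of the segment's midpoint. This has two consequences.

- On the disc $|z|\le20$, we have $|q|\le90^J\mu$ and $|u|\le2\cdot90^J\mu$. Since $|g|\le e^{400J}$ there, $|E|\le C_1^J\mu$.
- Some point $z_0$ of the segment $[5\mathrm i,10\mathrm i]$ has $|q(z_0)|\ge9^{-J}\mu$.

At that point, $g(z_0)\ge(1+25\lambda^2)^n\ge e^{12J}$. Therefore $|E(z_0)|\ge(9^{-J}e^{12J}-2\cdot90^J)\mu\ge\mu$.

In the disc slit along $I$, the harmonic measure of $I$ is at least an absolute constant $\theta>0$ on $[5\mathrm i,10\mathrm i]$. The maximum principle for $\ln|E|$ gives $\mu\le(2\delta)^\theta(C_1^J\mu)^{1-\theta}$. Thus $\delta\ge C^{-J}$.

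In particular, the functions $F[\cdot,b_j]$ are linearly independent. Choose $a_1,\dots,a_J\in I$ to maximize $|\det(F[a_i,b_j])|$, which is then positive. By Cramer's rule, every row $(F[z,b_j])_j$ with $z\in I$ is a combination of the chosen rows with coefficients in $[-1,1]$. Hence $\max_i|\varphi(a_i)|\ge\delta/J$, which bounds the inverse. ∎

**The hard prompts.** Suppose that $1\le J\le\min\{n/100,d/(4r)\}$, and take the nodes of Lemma A.2. On $\mathbb R^{Jr}\oplus\mathbb R^{Jr}\subseteq\mathbb R^d$, define
$$\Delta=(\operatorname{diag}(a)\otimes I_r)\oplus(\operatorname{diag}(b)\otimes I_r),\qquad U(Z)=\begin{pmatrix}n^{-1}\mathbf 1_J\otimes I_r\\ Z\end{pmatrix}.$$
Here $Z$ stacks the $r\times r$ matrices $Z_1,\dots,Z_J$.

Since $\|U(0)\|^2=J/n^2\le\lambda$, the matrix $\Delta-U(0)U(0)^\top$ is positive semidefinite. Its rank is at most $2Jr\le N-r-1$. Choose the first $N-r-1$ inputs to have it as their Gram matrix. The next $r$ samples form the memory, and their inputs are the columns of $U(Z)$. The tail is $x_N,y_N,x_{\rm test}$, so $m=3H$. All labels are zero except $y_N=1$.

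Let $S'(Z)$ be the Gram matrix of the first $N-1$ inputs. Then $S'(0)=\Delta$ and
$$Y_T=x_{\rm test}^\top f\big(S'(Z)+x_Nx_N^\top\big)\,x_N.\tag{5}$$
At a diagonal matrix, the derivative of a matrix polynomial multiplies each entry by the corresponding divided difference, as one checks on monomials. So the derivative of $f(S'(\cdot))$ at $0$ in the direction $Z$ has lower left block
$$n^{-1}\operatorname{diag}(Z_1,\dots,Z_J)\,(\Lambda^\top\otimes I_r).\tag{6}$$

**An obstruction in the third derivative.** For an arbitrary prompt, let $z\in\mathbb R^{d\times r}$ hold $x_{N-r},\dots,x_{N-1}$, and let $\xi=(x_N,x_{\rm test})$. Call a $C^3$ function $Y$ *thin* at a prompt if some subspace $\mathcal U\subseteq\mathbb C^{d\times r}$ satisfies
$$\operatorname{codim}\mathcal U\le2m(\nu+D),\qquad \operatorname{rank}\big(\partial_z\nabla_\xi^2Y[U]\big)\le8m\nu\quad\text{for all }U\in\mathcal U.$$
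The derivative is extended complex-linearly.

The rank condition is Zariski closed jointly in the derivative tensor and in $\mathcal U$, viewed as a point of a Grassmannian. Projection along a projective variety preserves closedness. Thinness is therefore a system of polynomial equations in the third derivatives.

**Lemma A.3.** *For fixed parameters, the output of a tame decoder is thin on a dense set of prompts.*

*Proof.* The domain of each map in the decoder splits into finitely many definable $C^3$ submanifolds, on each of which the map is $C^3$ (van den Dries, 1998). Any box of prompts thus contains a smaller box on which the argument of every map stays in one piece. A $C^3$ function on a submanifold extends locally to the ambient space. After shrinking the box again, we may replace each map by such an extension without changing the output. All maps in (2) are then $C^3$.

Hold the coordinates other than $z$ and $\xi$ fixed, and consider
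$$\mathcal L(\xi,\sigma,\rho)=G+u^\top(Kq-\sigma)+v^\top(V^\top w-\rho).$$
In the order $\sigma_1,\rho_1,\sigma_2,\dots$, the Jacobian of the constraints is triangular with diagonal entries $-1$. So at each $(z,\xi)$ there are unique multipliers $u,v$ for which $\partial_\sigma\mathcal L=0$ and $\partial_\rho\mathcal L=0$. They are $C^2$ functions of $(z,\xi)$.

With the multipliers frozen, the chain rule gives $\nabla_\xi^2\hat y=\mathcal J^\top(\nabla^2\mathcal L)\mathcal J$. Here $\mathcal J$ is the total derivative of $(\xi,\sigma,\rho)$ with respect to $\xi$.

Consider the directions of $\xi$ in which the total derivatives of $\sigma$ and $w$ vanish. They form a subspace of codimension at most $2m\nu$, and the derivative of $\rho=V^\top w$ also vanishes there. On this subspace, the quadratic form $\nabla_\xi^2\hat y$ agrees with the partial Hessian
$$\Psi(\xi,\vartheta)=\partial_\xi^2\big(G+(K^\top u)^\top q+(Vv)^\top w\big),\qquad \vartheta=(\sigma,\rho,K^\top u,Vv)\in\mathbb R^{2m(\nu+D)}.$$
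This matrix depends on $z$ only through $\vartheta$.

A symmetric form that vanishes on a subspace of codimension $k$ has rank at most $2k$. Hence $R=\nabla_\xi^2\hat y-\Psi$ has rank at most $4m\nu$ throughout the box. For $U\in\ker\partial_z\vartheta$,
$$\partial_z\nabla_\xi^2\hat y[U]=\lim_{t\to0}\frac{R(z+tU,\xi)-R(z,\xi)}t,$$
and this limit has rank at most $8m\nu$. The relevant minors vanish on the real kernel, and therefore on its complexification. ∎

The next lemma is a standard consequence of o-minimality.

**Lemma A.4.** *Let $F(x,t)$ be definable, with $x$ in an open box and $t\in(0,1)$. Suppose that $F(x,t)\to0$ as $t\to0$ for almost every $x$. Then for almost every $x$, the function $F(\cdot,t)$ is $C^3$ near $x$ for all small $t$, and its derivatives at $x$ up to order three tend to zero.*

*Proof.* For each $t$, the points at which local $C^3$ regularity fails form a null set. Discard these sets for $t=1/2,1/3,\dots$. For any remaining $x$, the set of bad $t$ is a finite union of points and intervals that omits every $1/k$. It therefore omits all small $t$.

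By induction on the order, it suffices to treat $\partial_1F$. By the monotonicity theorem, it has a limit in $[-\infty,\infty]$ at almost every $x$. Suppose that this limit is positive on a set of positive measure; the negative case is symmetric. Then for some $k$ the definable set
$$\{x:\text{ for all }t<1/k,\ F(\cdot,t)\text{ is }C^1\text{ near }x\text{ and }\partial_1F(x,t)>1/k\}$$
has positive measure, so it contains a box. For a fixed small $s>0$ and all $x$ in a smaller box, $F(x+se_1,t)-F(x,t)\ge s/k$ for all $t<1/k$. This contradicts the convergence to zero. ∎

**Proof for Theorem 3.2.** Shrink $\Omega$ to a box. By definable choice, there is a definable curve of parameters whose output $\hat y_t$ has error at most $t$ on $\Omega$.

Apply Lemma A.4 to $\hat y_t-Y_T$. At almost every prompt and for small $t$, the function $\hat y_t$ is locally $C^3$. It is thin there, by Lemma A.3 and closedness. Letting $t\to0$ shows that $Y_T$ is thin almost everywhere in $\Omega$. Since $Y_T$ is a polynomial and thinness is given by polynomial equations, $Y_T$ is thin at every prompt.

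Take $J=\lfloor\min\{n/100,d/(4r)\}\rfloor$, which we may assume is positive. Consider the hard prompt with $Z=0$ and $\xi=0$. By (5), the mixed $(x_{\rm test},x_N)$ block of the Hessian at $\xi=0$ is $f(S')$. By (6), its derivative in the direction $Z$ has rank at least $\sum_j\operatorname{rank}Z_j$.

Thinness now gives a linear space of tuples $(Z_j)$, of dimension at least $Jr^2-2m(\nu+D)$, on which $\sum_j\operatorname{rank}Z_j\le8m\nu$. The tuples of total rank at most $k$ form an algebraic set of dimension at most $2rk$. Consequently,
$$Jr^2\le2m(\nu+D)+16rm\nu\le36mr^2.$$
Since $m=3H$, we conclude that $H\ge J/108$. ∎

### A.4 Proof for Theorem 3.3

**Lemma A.5.** *Let $Q$ be prime. Let $z=(Z_j)_{j\le J}$ and $\xi=(u_j,v_j)_{j\le J}$ range over all $Z_j\in\mathbb F_Q^{r\times r}$ and $u_j,v_j\in\mathbb F_Q^r$. If a $p$-bit computation of the form (2) always outputs $\sum_jv_j^\top Z_ju_j$, then $J\ln Q\le56\,m\ln P$.*

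*Proof.* Write $\mathrm e_k(x)=e^{2\pi\mathrm ix/k}$ and $\chi_Z(\xi)=\mathrm e_Q(\sum_jv_j^\top Z_ju_j)$.

Fix $Z$. Consider candidates $(\sigma,\bar w)$ with integer entries of absolute value less than $P/2$, and put $\rho=V^\top\bar w$. By induction on $\ell$, a candidate consists of the true scores and weights for $\xi$ exactly when
$$w(\xi,\sigma,\rho)=\bar w\qquad\text{and}\qquad Kq(\xi,\sigma,\rho)=\sigma.$$
By the size bounds, the second condition may be tested modulo $P$. Expanding its indicator in characters gives
$$\chi_Z=\sum_{\sigma,\bar w}\ \mathbb E_{a\in\mathbb Z_P^{m\nu}}\ \mathrm e_P(-a^\top\sigma)\ g_{\sigma,\bar w,V^\top\bar w,K^\top a},$$
where, for $\zeta\in\mathbb Z_P^{mD}$,
$$g_{\sigma,\bar w,\rho,\zeta}(\xi)=\mathrm e_Q\big(G(\xi,\sigma,\rho)\big)\ \mathbf 1[w(\xi,\sigma,\rho)=\bar w]\ \mathrm e_P\big(\zeta^\top q(\xi,\sigma,\rho)\big).$$

These functions are bounded by one. They form a family of size at most $P^{2m(\nu+D)}$ that does not depend on $Z$. Taking the normalized inner product with $\chi_Z$ shows that for every $Z$, some member has $|\langle g,\chi_Z\rangle|\ge P^{-2m\nu}$. Raise this to the power $r$ and average over $Z$:
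$$1\le P^{2m\nu r+2m(\nu+D)}\max_g\mathbb E_Z|\langle g,\chi_Z\rangle|^r\le P^{7mr^2}\max_g\mathbb E_Z|\langle g,\chi_Z\rangle|^r.\tag{7}$$

Since $r$ is even, the power expands over $r$ independent copies of $\xi$. The average over $Z$ vanishes unless $\sum_{i\le r}\pm v_j^{(i)}u_j^{(i)\top}=0$ for every $j$, with half the signs positive. The moment is therefore at most $\Pr[B_1B_2=0]^J$, where $B_1,B_2\in\mathbb F_Q^{r\times r}$ are independent and uniform.

If $\operatorname{rank}B_1\le r/2$, then some $r/2$ rows span the others. This has probability at most $2^rQ^{-r^2/4}$. Otherwise, $B_1B_2=0$ has conditional probability at most $Q^{-r^2/2}$. For $r\ge10$, the sum of these two bounds is at most $Q^{-r^2/8}$. Substituting into (7) proves the lemma. ∎

**Proof for Theorem 3.3.** Use the hard prompts with $J$ to be chosen, and put $\Gamma=2^Jnd$. Let $Z_j,u_j,v_j$ have entries in $[0,1]$. Take the memory $U(tZ)$ and
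$$x_N=t\big((\Lambda^{-\top}\otimes I)u,\ 0\big),\qquad x_{\rm test}=t(0,v).$$
By Lemma A.2 and $\|\Delta\|\le1/5$, the prompt meets the theorem's norm bounds for $|t|\le\Gamma^{-C_2}$.

By (5), $Y_T/t^2$ is a polynomial in $t$ of degree at most $4n$. It is bounded by $\Gamma^{O(1)}$ on this interval, because $|f|\le n$ on $[0,1]$. Its constant term is zero, since $x_N$ and $x_{\rm test}$ lie in different summands. Its linear term is given by (6).

Markov's inequality states that $\max|g'|\le(\deg g)^2\max|g|/a$ on $[-a,a]$. Applying it twice bounds the second derivative by $\Gamma^{O(1)}$. Hence
$$\Big|Y_T-\frac{t^3}{n}\sum_jv_j^\top Z_ju_j\Big|\le t^4\Gamma^{C_3}.$$

Set $t=\varepsilon^{1/4}$ and choose a prime $Q\in[\varepsilon^{-1/24},2\varepsilon^{-1/24}]$. Restrict all entries to $\{0,1/Q,\dots,(Q-1)/Q\}$. Then $nQ^3\hat y/t^3$ differs from the integer $\sum_j(Qv_j)^\top(QZ_j)(Qu_j)$ by at most $16n\Gamma^{C_3}\varepsilon^{1/8}$.

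For a sufficiently large $C_4$, the condition $\varepsilon\le\Gamma^{-C_4}$ makes $t$ admissible and makes this error less than $1/2$. Rounding the output and reducing modulo $Q$ then gives the computation of Lemma A.5.

That condition holds when $\varepsilon\le(nd)^{-2C_4}$ and
$$J=\Big\lfloor\min\Big\{\frac n{100},\ \frac d{4r},\ \frac{\log(1/\varepsilon)}{2C_4}\Big\}\Big\rfloor.$$
If $J=0$, the theorem is trivial. Otherwise, Lemma A.5 gives $J\log(1/\varepsilon)\le CH(p+\log D)\le CHB\log(1/\varepsilon)$, as required. ∎

### A.5 Proof for Proposition 4.1

Suppose that $d$ tokens hold the columns of a matrix $R$. A linear head with keys $e_i$ and values $Re_i$ returns $Rq$ to any token that sees them all and has query $q$. Likewise, keys and values $x_i$ return $Sq$. Two heads give $X^\top y$: one pairs each input with its label, and the other sums the products.

In an encoder, using the columns themselves as queries squares $R$. For forecasting, start from $R=A$. For Newton's method, start from $R=I-S^2$ and $w=SX^\top y$. In each of $T$ loops, update $w\leftarrow w+Rw$ and then square $R$.

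In a decoder, the last token applies $A$ a total of $2^T$ times. For Newton's method, it repeats $w\leftarrow w+S(X^\top y-Sw)$ a total of $2^T$ times from $w=0$. This gives $f(S)X^\top y$.

All powers of $A$ and of $I-S^2$ have norm at most two, and all vectors have norm $2^{O(T)}$. Rounding errors are therefore amplified by at most $2^{O(T)}N^{O(1)}$. ∎

### A.6 Proof for Theorem 4.2

We distribute a bilinear algorithm as in Censor-Hillel et al. (2015), and we use the Krylov doubling of Keller-Gehrig (1985).

Fix $\tau>\omega$, and put $b=\lceil d^{1/(\tau+2)}\rceil$ and $R=\lceil b^\tau\rceil$. Then $R^2\ge d$. For large $d$, some bilinear algorithm multiplies $b\times b$ matrices using $R$ products. Pad all matrices with zeros to an order $d'\in[2d,3d]$ divisible by $bR$.

**One matrix product.** A *team* consists of $R$ consecutive tokens. It *holds* a matrix if its $j$-th member knows the columns whose index is $j$ modulo $R$. With a fixed attention pattern, one head sends $d$ numbers along every edge of a matching from one team to a later team. So $R$ heads deliver a separate message for every pair of members.

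Cut each matrix into a $b\times b$ grid of blocks. A member holds the same column positions in every block, so it can form its share of any linear combination of blocks. A share has $(d'/b)^2/R\le9d$ entries.

In $O(R)$ heads, the $j$-th member of a second team receives the two factors of the $j$-th product. It multiplies them and sends the shares to a third team, which assembles the result. Any other matrix is passed along in $O(d/R)=O(R)$ heads. One product thus uses $O(R)$ heads and $O(R)$ new tokens.

**The algorithm.** Let $g=\lceil CR\log d\rceil$, and let $S'$ be the Gram matrix of the first $N-2g\ge d$ inputs. The next team obtains the columns of $S'$ with $O(d/R)$ linear heads. Let $\Pi_0$ be the nilpotent shift of order $d'$, and iterate
$$V_0=e_1e_1^\top,\qquad V_{k+1}=V_k+S'^{\,2^k}V_k(\Pi_0^\top)^{2^k}.$$
After $O(\log d)$ products, which fit within the next $g$ samples, a team holds the matrix $V$ with columns $S'^{\,i}e_1$, $0\le i<d'$. Any later token can now obtain $V^\top u$, for a vector $u$ that it knows, in $d'/R$ linear heads. The keys are the columns and the values are one-hot vectors.

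Each of the last $g$ input tokens does this for its own input and for the input $g$ samples earlier. The final token collects these $2g$ vectors in $O(g)$ heads. It also obtains $V^\top e_1$, $V^\top X^\top y$ and $V^\top x_{\rm test}$.

Let $W=[e_1,S'e_1,\dots,S'^{\,d-1}e_1]$. The moments in $V^\top e_1$ determine the Hankel matrices $W^\top W$ and $W^\top S'W$. Adding the outer products of the $2g$ vectors $W^\top x_i$ gives $W^\top SW$. Outside a proper algebraic set of prompts, $W$ is invertible, and
$$Y_T=(W^\top x_{\rm test})^\top f\big((W^\top W)^{-1}W^\top SW\big)\,(W^\top W)^{-1}W^\top X^\top y.$$
The final token evaluates this rational expression, and outputs zero where it is undefined. The total number of heads is $O(R\log d)$. Choosing $\tau$ close enough to $\omega$ completes the proof. ∎
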